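# The exact convergence threshold of secant-like methods for nondifferentiable equations in the maximum norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the secant-like methods of Hernández and Rubio, which depend on a parameter $\lambda\in[0,1]$, for operators whose divided differences have a modulus $\omega$ that need not vanish at the origin. Their semilocal theorem requires $\beta\omega(0,0)<1/2$, where $\beta$ bounds the inverse of the initial divided difference. For each $\lambda<1$ we replace $1/2$ by a larger constant in every Banach space. For real spaces with the maximum norm we find the best constant $\delta_\lambda$, for all $\lambda$. If $\beta\omega(0,0)<\delta_\lambda$, the method converges under an explicit smallness condition on the initial data. Otherwise it cycles, with arbitrarily small initial data, for a suitable operator and suitable divided differences in $\mathbb R^8$.

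*Keywords:* Secant-like method; Nondifferentiable operator; Semilocal convergence; Sharp constant

## 1. Introduction

Let $X,Y$ be Banach spaces, $\Omega\subseteq X$ a convex set and $H:\Omega\to Y$ an operator, not necessarily differentiable. The equation

$$H(x)=0 \tag{1}$$

can be approached through divided differences, that is, operators $[x,y;H]\in\mathcal L(X,Y)$ with $[x,y;H](x-y)=H(x)-H(y)$. Hernández and Rubio [6] studied the family

$$y_n=\lambda x_n+\mu x_{n-1},\qquad x_{n+1}=x_n-[y_n,x_n;H]^{-1}H(x_n),\qquad n\ge0, \tag{2}$$

where $x_{-1},x_0\in\Omega$, $\lambda\in[0,1]$ and, throughout, $\mu=1-\lambda$. It joins the secant method ($\lambda=0$) to Newton's method ($\lambda=1$). Their assumptions are:

- (I) $\|x_0-x_{-1}\|=\alpha$;
- (II) $L_0=[y_0,x_0;H]$ is invertible and $\|L_0^{-1}\|\le\beta$;
- (III) $\|L_0^{-1}H(x_0)\|\le\eta$;
- (IV) $\|[x,y;H]-[v,w;H]\|\le\omega(\|x-v\|,\|y-w\|)$ on $\Omega$, with $\omega$ continuous and nondecreasing in each variable.

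Theorem 3.1 of [6] gives convergence in a ball $\overline{B(x_0,R)}\subseteq\Omega$ if

$$0\le M:=\frac{\beta\omega(\mu\max\{\alpha,\eta\},\eta)}{1-\beta\omega(R+\mu\alpha,R)}<1,\qquad R=\frac{\eta}{1-M}, \tag{3}$$

the denominator being positive. The number $\beta\omega(0,0)$ measures the lack of differentiability, and (3) forces it below $1/2$, however good the starting points are.

The secant method is treated under (IV) in [7]. Ezquerro, Hernández-Verón and Velasco [3] enlarged the domain of parameters of (2). Argyros [1] and Argyros and Hilout [2] weakened the conditions for the secant method by using a separate estimate centred at the starting points. Related iterations are studied in [5,8], and results based on semismoothness, a different kind of hypothesis, are given in [11,12]. The analyses under (IV) that we know compare each step with the preceding one. For constant $\beta\omega=\delta$ this gives the factor $\delta/(1-\delta)$, so the restriction $\delta<1/2$ remains.

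In this paper we estimate several consecutive steps together. First, we prove a theorem in arbitrary Banach spaces which contains that of [6] and replaces $1/2$ by a constant $\delta'_\lambda$, larger than $1/2$ for every $\lambda<1$.

Our main result concerns the real spaces $X=C(S)$, with $S$ compact Hausdorff. These include $C[a,b]$ and $\mathbb R^N$ with the maximum norm. Define $c=c_\lambda\in(0,1/2)$ by

$$\begin{cases}(2+\lambda)c+\mu c^2-2\lambda\mu c^3=1,&0\le\lambda<1/2,\\[2pt] c=\big(1+\lambda+\sqrt{1+\mu^2}\big)^{-1},&1/2\le\lambda\le1,\end{cases} \tag{4}$$

and put

$$M_\lambda=\frac{2c}{1-c},\qquad \delta_\lambda=\frac{2c}{1+c}.$$

We prove that, under (I)–(IV), method (2) converges if

$$\beta\omega(R+\mu\alpha,R)<\delta_\lambda,\qquad R=2(1+M_\lambda)\eta,\qquad \overline{B(x_0,R)}\subseteq\Omega. \tag{5}$$

We then show that $\delta_\lambda$ cannot be increased for any $\lambda$. Some rounded values follow.

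| $\lambda$ | $0$ | $1/4$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|---|
| threshold in [6] | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 |
| $\delta'_\lambda$ (any Banach space) | 0.5550 | 0.5426 | 0.5293 | 0.5151 | 0.5 |
| $\delta_\lambda$ (maximum norm, exact) | 0.5858 | 0.5730 | 0.5528 | 0.5290 | 0.5 |

We end with an integral equation that satisfies (5) but not (3).

## 2. Preliminaries

Divided differences are assumed to be given for all pairs of distinct points, and also for equal points if $\lambda=1$. If an iterate solves (1), we continue the sequence as a constant. The error bounds are trivial from then on, so the proofs disregard this case.

To include centred conditions in the manner of [1,2], let $\varphi,\varphi_0$ be nondecreasing functions such that, on $\Omega$,

$$\begin{aligned}\|L_0^{-1}([x,y;H]-[v,w;H])\|&\le\varphi(\|x-v\|,\|y-w\|),\\ \|L_0^{-1}[x,y;H]-I\|&\le\varphi_0(\|x-y_0\|,\|y-x_0\|).\end{aligned}$$

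This is no additional assumption, since $\varphi=\varphi_0=\beta\omega$ is always admissible.

Replacing $H$ by $L_0^{-1}H$ does not change (2). In this section and in the proofs of Section 3 we therefore take $Y=X$ and $L_0=I$. We write

$$s_n=x_{n+1}-x_n,\quad d_n=\|s_n\|,\quad L_n=[y_n,x_n;H],\quad L_n'=[x_{n-1},y_n;H].$$

**Lemma 2.1.** *Suppose that $B=\overline{B(x_0,R)}\subseteq\Omega$ and $q=\varphi_0(R+\mu\alpha,R)<1$. Let $m\ge\varphi(\mu\alpha,\eta)$ and $M=m/(1-q)$, and assume $R\ge(1+M)\eta$. Then every divided difference $D$ on points of $B$ satisfies*

$$\|I-D\|\le q,\qquad\|D^{-1}\|\le1/(1-q).$$

*Moreover, $H$ has exactly one zero $x^*$ in $B$, and $\|x_1-x^*\|\le M\eta$, $d_1\le M\eta$.*

**Proof.** The bounds on $D$ follow from $\|y_0-x_0\|=\mu\alpha$ and the Banach lemma. Hence $x\mapsto x-H(x)$ is $q$-Lipschitz on $B$, and $H$ is injective there.

Since $H(x_1)=([x_0,x_1;H]-L_0)s_0$, we have $\|H(x_1)\|\le m\eta$, and so $d_1\le M\eta$. Also, $x\mapsto x-H(x)$ maps $\overline{B(x_1,M\eta)}\subseteq B$ into itself. Its fixed point is $x^*$. □

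Put $e_n=\|x_n-x^*\|$ and $D_n=[x_n,x^*;H]$. From (2) we have $L_ns_n=-H(x_n)$ and $L_n(s_n+\mu s_{n-1})=-H(y_n)$. Consequently,

$$L_ns_n+D_n(x_n-x^*)=0,\qquad D_n(x_{n+1}-x^*)=(D_n-L_n)s_n, \tag{6}$$

$$L_n(s_n+\mu s_{n-1})+\lambda L_n's_{n-1}-L_{n-1}s_{n-1}=0\qquad(n\ge1), \tag{7}$$

$$L_n(s_n+\mu s_{n-1})+[x_{n-2},y_n;H](s_{n-2}+\lambda s_{n-1})-L_{n-2}s_{n-2}=0\qquad(n\ge2). \tag{8}$$

None of these identities requires $x_{n+1}\in\Omega$. If the nodes of $L_n'$ or of $[x_{n-2},y_n;H]$ coincide, the corresponding term vanishes, and we take that operator to be $L_n$.

We turn to the constants. The cubic in (4) is increasing on $[0,1/2]$ and exceeds $1$ at $1/2$, so $c$ is well defined. The cubic also increases with $\lambda$, and both lines of (4) give $(3-\sqrt5)/2$ at $\lambda=1/2$. It follows that $c_\lambda$ and $\delta_\lambda$ decrease on $[0,1]$.

**Lemma 2.2.** *There are numbers $0\le\gamma'\le\gamma\le c$ such that $k=\lambda+\mu\gamma$ and $k'=\mu+\lambda\gamma'$ satisfy*

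$$c(2+k)=1,\qquad\gamma=ck',\qquad\gamma'=c\min\{k,k'\}. \tag{9}$$

*Moreover, $1\le M_\lambda\le\sqrt2$. Put*

$$E=M_\lambda/2,\qquad U=1+\mu\gamma,\qquad W=1+\lambda\gamma',\qquad Z=1+\gamma.$$

*If $\lambda\ge1/2$, then $2E=Z$. If $\lambda<1/2$, then $\gamma'=ck$ and $2E\le Z+\gamma'$.*

**Proof.** For $\lambda\ge1/2$, take $\gamma=\gamma'=\mu/(1+\sqrt{1+\mu^2})$. The first two identities in (9) follow by substitution, and the third from $k-k'=(\lambda-\mu)(1-\gamma)\ge0$.

For $\lambda<1/2$, take $\gamma'=1-2c$ and $\gamma=c(1-2\lambda c)=ck'$. Then (4) reads $c(2+k)=1$, so $\gamma'=ck$. Furthermore,

$$(1+c\mu)(k'-k)=(\mu-\lambda)(1-ck)\ge0,$$

which completes (9).

In both cases $k,k'\in[0,1]$, so $\gamma'\le\gamma\le c$ and $c\ge1/3$. Also $k\ge\lambda+c\mu^2\ge c$, whence $c\le\sqrt2-1$. This gives the bounds on $M_\lambda$.

Finally, $Z=c(2+k+k')$ and $k+k'=Z-\lambda(\gamma-\gamma')$. Therefore $2E-Z=\lambda E(\gamma-\gamma')$. This vanishes for $\lambda\ge1/2$, and is at most $\lambda c\le ck=\gamma'$ otherwise. □

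The next lemma is the only place where the convergence proofs use the maximum norm. It is a dual form of the cut condition for flows in networks, which goes back to Gale [4].

**Lemma 2.3.** *Let $X=C(S)$ be real, let $v_1,\dots,v_p\in X$, and let $T_1,\dots,T_p\in\mathcal L(X)$ satisfy $\|T_i\|\le q$ and $\|T_i-T_{i+1}\|\le m$. Let $K$, $\nu_1,\dots,\nu_p$ and $t_1,\dots,t_{p-1}$ be nonnegative, with $t_{i-1}+t_i\le2\nu_i$, where $t_0=t_p=0$. Suppose that, for all $i\le j$,*

$$\|v_i+\dots+v_j\|\le KN_{ij},\qquad N_{ij}:=\sum_{l=i}^j\nu_l-\sum_{l=i}^{j-1}t_l. \tag{10}$$

*Then*

$$\Big\|\sum_iT_iv_i\Big\|\le K\Big(qN_{1p}+\frac m2\sum_it_i\Big).$$

**Proof.** Put $w_i=\nu_i-(t_{i-1}+t_i)/2\ge0$, so that $N_{ij}=w_i+\dots+w_j+(t_{i-1}+t_j)/2$. We claim that, for $z\in\mathbb R^p$ and $u\in S$,

$$\sum_iz_iv_i(u)\le K\Big(\sum_{i=1}^pw_i|z_i|+\frac12\sum_{i=1}^{p-1}t_i|z_i-z_{i+1}|\Big). \tag{11}$$

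If $z$ or $-z$ is the indicator of a set of indices, split that set into maximal runs of consecutive indices and add the inequalities (10). For general $z$, apply this to $\mathbf 1_{\{i:z_i>\tau\}}$ and to $-\mathbf 1_{\{i:z_i<-\tau\}}$, add, and integrate over $\tau>0$. This gives (11).

Now let $\xi\in X^*$ have norm one. By the Riesz theorem, the functionals $\xi\circ T_i$ have densities $z_i(u)$ with respect to a common positive measure on $S$. They satisfy $\int|z_i|\le q$ and $\int|z_i-z_{i+1}|\le m$. Integrate (11), use $\sum w_i=N_{1p}$, and take the supremum over $\xi$. □

## 3. Semilocal convergence results

We begin with arbitrary Banach spaces.

**Theorem 3.1.** *Assume* (I)–(IV). *For $\ell,R>0$, put*

$$q=\varphi_0(R+\mu\alpha,R),\qquad m=\varphi(\mu\max\{\alpha,\ell\},\ell),\qquad\bar m=\varphi(\ell,\ell).$$

*Suppose that $q<1$ and that, with $M=m/(1-q)$,*

$$\ell\ge\max\{1,M^2\}\eta,\qquad R\ge(1+M+M^2)\eta,\qquad B=\overline{B(x_0,R)}\subseteq\Omega.$$

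*Suppose also that either*

(A) *$M<1$, or*

(B) *$M\ge1$ and, for some integer $J\ge1$,*

$$\theta:=\lambda M+\mu\Big(q^J(1+M)+m\bar m\sum_{j=1}^{J-1}jq^{j-1}\Big)<1.$$

*Then the sequence $(x_n)_{n\ge0}$ given by* (2) *is well defined, stays in $B$ and converges to the only zero $x^*$ of $H$ in $B$. For $n\ge0$, we have $e_{n+1}\le M^{n+1}\eta$ in case* (A), *and $e_{n+1}\le M^2\theta^{\lfloor n/2\rfloor}\eta$ in case* (B).

**Proof.** Lemma 2.1 applies and gives $e_0\le(1+M)\eta$. Note that $M\eta\le\ell$. We prove by induction on $n\ge1$ that

$$x_n\in B,\qquad e_n\le\ell,\qquad d_n\le M\eta.$$

The case $n=1$ is contained in Lemma 2.1. Assume the assertions up to $n$.

We have $\|D_n-L_n\|\le\varphi(\mu d_{n-1},e_n)\le m$, so (6) yields

$$e_{n+1}\le Md_n\le M^2\eta\le\ell. \tag{12}$$

Thus $\|x_{n+1}-x_0\|\le e_0+e_{n+1}\le R$, and $L_{n+1}$ is invertible. For $0\le j\le n$, the identity $H(x_{j+1})=([x_j,x_{j+1};H]-L_j)s_j$ gives $\|H(x_{j+1})\|\le md_j$. Hence $d_{n+1}\le Md_n$, which together with (12) settles case (A).

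In case (B), put

$$u=s_{n+1}+\mu s_n,\quad h=-H(x_n),\quad g=(L_n-L'_{n+1})s_n,\quad A=I-L_n,\quad C=I-L_{n+1}.$$

Then

$$\|h\|\le md_{n-1},\qquad\|g\|\le md_n,\qquad\|A\|,\|C\|\le q,\qquad\|C-A\|\le\bar m.$$

By (7), $L_{n+1}u=\mu h+\lambda g$, so $\|u\|\le M(\mu d_{n-1}+\lambda d_n)$. Iterating the identities $u=\mu h+\lambda g+Cu$ and $s_n=h+As_n$, we obtain

$$s_{n+1}=\sum_{j=0}^{J-1}\big(\mu(C^j-A^j)h+\lambda C^jg\big)+C^Ju-\mu A^Js_n.$$

Since $\|C^j-A^j\|\le j\bar mq^{j-1}$ for $j\ge1$, it follows that

$$d_{n+1}\le(\lambda M+\mu q^J)d_n+\mu\Big(Mq^J+m\bar m\sum_{j=1}^{J-1}jq^{j-1}\Big)d_{n-1}\le\theta\max\{d_n,d_{n-1}\}.$$

As $d_0,d_1\le M\eta$, this closes the induction and gives $d_n\le M\theta^{\lfloor n/2\rfloor}\eta$. The error bound follows from (12). □

**Remark.** Case (A), with $\ell=\eta$ and $\varphi=\varphi_0=\beta\omega$, contains Theorem 3.1 of [6], because $1+M+M^2\le1/(1-M)$. The radius required here stays bounded as $M\to1$.

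Let $\delta'_\lambda$ be the root in $(0,1)$ of

$$(1+\lambda)\delta+\mu\delta^2(2-\delta)=1.$$

The left side increases with $\delta$, equals $1-\mu/8$ at $1/2$, and exceeds $1$ at $0.555$. Thus $1/2\le\delta'_\lambda<0.555$, and $\delta'_\lambda>1/2$ for $\lambda<1$.

**Corollary 3.2.** *Assume* (I)–(IV), *$\overline{B(x_0,4\eta)}\subseteq\Omega$ and $\delta:=\beta\omega(4\eta+\mu\alpha,4\eta)<\delta'_\lambda$. Then* (2) *converges to the only zero of $H$ in this ball.*

**Proof.** Take $\varphi=\varphi_0=\beta\omega$, $\ell=2\eta$ and $R=4\eta$. Then $q,m,\bar m\le\delta$ and $M<5/4$, so the conditions on $\ell$ and $R$ hold. If $M<1$, use (A). Otherwise take $J=2$ in (B), which gives

$$\theta\le\frac{\lambda\delta+\mu\delta^2(2-\delta)}{1-\delta}<1.\qquad\square$$

We now come to the main result.

**Theorem 3.3.** *Let $X=C(S)$ be real and assume* (I)–(IV). *Put*

$$R=2(1+M_\lambda)\eta,\qquad q=\varphi_0(R+\mu\alpha,R),\qquad m=\varphi(R+\mu\alpha,R).$$

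*Suppose that $B=\overline{B(x_0,R)}\subseteq\Omega$ and*

$$\theta:=q+m/M_\lambda<1.$$

*Then the sequence $(x_n)_{n\ge0}$ given by* (2) *is well defined, stays in $B$ and converges to the only zero $x^*$ of $H$ in $B$, with*

$$\|x_n-x^*\|\le\tfrac12R\,\theta^{\lfloor n/3\rfloor}.$$

*For $\varphi=\varphi_0=\beta\omega$, these hypotheses are exactly* (5).

**Proof.** We have $M=m/(1-q)<M_\lambda$, so Lemma 2.1 applies. Put $r=R/2$. Then $e_0,e_1\le r$ and $d_0+d_1\le r$. In particular, $B^*=\overline{B(x^*,r)}\subseteq B$.

Consider $L_0$ together with all divided differences on points of $B^*$. These operators lie within $q$ of $I$ and within $m$ of each other. By (6), $e_2\le Md_1\le2\eta\le r$.

Define

$$K_n=\max\Big\{\frac{e_n}{E},\ \|x_n-x_{n-1}\|,\ \frac{\|x_n-x_{n-2}\|}{Z},\ \frac{\|y_n-x_{n-2}\|}{W}\Big\}.$$

Terms containing a negative index are omitted, and the last two terms are omitted altogether if $\lambda\ge1/2$. Since $E\le1$, we have $K_0,K_1,K_2\le r/E$.

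Let $n\ge2$ and assume $K_0,\dots,K_n\le r/E$. Then $x_0,\dots,x_n\in B^*$, and $x_{n+1}$ is defined. Put $K=\max\{K_{n-2},\dots,K_{n+1}\}$. We shall prove that

$$K_{n+1}\le\theta K. \tag{13}$$

Write $a=s_{n-2}$, $b=s_{n-1}$ and $s=s_n$. Then

$$\|a\|,\|b\|,\|s\|\le K,\qquad\|b+s\|\le ZK,\qquad\|s+\mu b\|\le UK. \tag{14}$$

For $\lambda\ge1/2$, the bound on $b+s$ follows from $\|b+s\|\le e_{n+1}+e_{n-1}$ and $2E=Z$. The last bound follows from $s+\mu b=\lambda s+\mu(b+s)$. For $\lambda<1/2$ we also have

$$\|a+b\|\le ZK,\qquad\|a+\lambda b\|,\|b+\lambda s\|\le WK,\qquad\|a+b+s\|\le2EK\le(Z+\gamma')K. \tag{15}$$

Each term of $K_{n+1}$ is estimated in the same way. We start from an identity $\sum_iA_iv_i=g$, where the $A_i$ are among the operators above and $\|g\|\le\varepsilon mK$. Then

$$\sum_iv_i=g+\sum_i(I-A_i)v_i.$$

We choose $\nu_i,t_i$ as in Lemma 2.3 and put $N=N_{1p}$ and $\Sigma=2\varepsilon+\sum_i\nu_i$. If $c\Sigma=N$, the lemma gives

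$$\Big\|\sum_iv_i\Big\|\le K\Big(qN+\frac m2(\Sigma-N)\Big)=\theta NK. \tag{16}$$

In the four cases below, the bounds $\|v_i\|\le\nu_iK$ come from the definition of $K$, (14) and (15). The inequalities $t_{i-1}+t_i\le2\nu_i$ follow directly from $E\ge1/2$, from $0\le\gamma'\le\gamma\le1/2$ and, in case (iv), from $\lambda<\mu$.

(i) *The error.* Use the first identity in (6), with $\varepsilon=0$ and

$$(v_i)=(s,\ x_n-x^*),\qquad(\nu_i)=(1,E),\qquad t_1=1.$$

Here $v_1+v_2=x_{n+1}-x^*$ and $N=E$, so (10) holds. Since $c(1+E)=E$, we get $e_{n+1}\le\theta EK$.

(ii) *The step.* Write (7) as

$$L_n(s+\mu b)+L_{n-1}(-\mu b)=\lambda(L_{n-1}-L_n')b.$$

Take $\varepsilon=\lambda$ and

$$(v_i)=(s+\mu b,\ -\mu b),\qquad(\nu_i)=(U,\mu),\qquad t_1=\mu Z.$$

Here $v_1+v_2=s$, $N=1$ and $\Sigma=2+k$. By (9) and (16), $\|s\|\le\theta K$.

This proves (13) for $\lambda\ge1/2$. From now on, let $\lambda<1/2$.

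(iii) *The vector $x_{n+1}-x_{n-1}=b+s$.* Use (8), with $\varepsilon=0$ and

$$(v_i)=(-a,\ a+\lambda b,\ s+\mu b),\qquad(\nu_i)=(1,W,U),\qquad(t_i)=\big(1+W-\lambda,\ \lambda(1-\gamma)\big).$$

The sums $v_1+v_2$, $v_2+v_3$ and $v_1+v_2+v_3$ are $\lambda b$, $a+b+s$ and $b+s$, while

$$N_{12}=\lambda,\qquad N_{23}=Z+k'\ge Z+\gamma',\qquad N_{13}=Z.$$

Thus (10) holds. Since $c\Sigma=c(2+k+k')=Z$, we get $\|b+s\|\le\theta ZK$.

(iv) *The vector $y_{n+1}-x_{n-1}=b+\lambda s$.* Add (7) for $n-1$ to $\lambda$ times (7) for $n$:

$$L_{n-2}(-\mu a)+\mu L_{n-1}(a+b)+\lambda L_n(s+\mu b)+\lambda^2L_n'b=\lambda(L_{n-2}-L'_{n-1})a.$$

Take $\varepsilon=\lambda$ and

$$(v_i)=\big(-\mu a,\ \mu(a+b),\ \lambda(s+\mu b),\ \lambda^2b\big),$$

$$(\nu_i)=(\mu,\ \mu Z,\ \lambda U,\ \lambda^2),\qquad(t_i)=\big(\mu Z,\ \lambda(\gamma-\gamma'),\ \lambda^2(1-\gamma)\big).$$

The data needed for (10) are as follows.

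| $i,j$ | $v_i+\dots+v_j$ | $N_{ij}$ |
|---|---|---|
| $1,2$ | $\mu b$ | $\mu$ |
| $3,4$ | $\lambda(b+s)$ | $\lambda Z$ |
| $1,4$ | $b+\lambda s$ | $W$ |
| $2,3$ | $\lambda(a+b+s)+(\mu-\lambda)(a+b)+\lambda\mu b$ | $\mu Z+\lambda(1-\lambda\gamma+\gamma')$ |
| $2,4$ | $\lambda(a+b+s)+(\mu-\lambda)(a+b)+\lambda b$ | $\mu Z+\lambda(1+\gamma')$ |
| $1,3$ | $(1-\lambda^2/\mu)(b+\lambda s)+(\lambda^3/\mu)(b+s)$ | $W-\lambda^2\gamma$ |

All coefficients in the middle column are nonnegative. In the first five rows, (10) follows by applying (14) and (15) term by term. In the last row, the same procedure gives $K$ times

$$W-\lambda^2+\frac{\lambda^3}{\mu}(\gamma-\gamma')\le W-\lambda^2(1-\gamma)\le W-\lambda^2\gamma.$$

Finally, $\Sigma=2+k+\lambda k$, so $c\Sigma=1+\lambda\gamma'=W$. Hence $\|b+\lambda s\|\le\theta WK$, and (13) is proved.

Since $\theta<1$, (13) implies $K_{n+1}\le\theta\max\{K_{n-2},K_{n-1},K_n\}$. This closes the induction and gives $e_n\le EK_n\le r\theta^{\lfloor n/3\rfloor}$. The last assertion follows from $\delta_\lambda=M_\lambda/(1+M_\lambda)$. □

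## 4. Optimality of the threshold

**Theorem 4.1.** *Let $\lambda\in[0,1]$ and $\alpha,\beta,\eta>0$, and let $\omega$ be continuous and nondecreasing with $\beta\omega(0,0)\ge\delta_\lambda$. Take $X=Y=\Omega=\mathbb R^8$ with the maximum norm. There are a Lipschitz operator $H$ with exactly one zero, divided differences of $H$ and starting points satisfying* (I)–(IV), *for which* (2) *is well defined and $x_{n+3}=-x_n\ne0$ for all $n\ge1$.*

**Proof.** We construct a cycle in $\mathbb R^7$, check that it is compatible with a $c$-Lipschitz map, and use an eighth coordinate to enter it.

*Step 1: the cycle.* Put $k^+=\max\{k,k'\}$ and $k^-=\min\{k,k'\}$. Since $\lambda\le k^+\le1$, there is $\pi\in[0,1]$ with $\mu\pi=k^+-\lambda$. We define three types of sequences $(z_n,g_n,\rho_n,\tau_n)_{n\in\mathbb Z}$ by the following table and the rule that all entries change sign when $n$ increases by $3$.

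| type | $n$ | $2z_n$ | $2g_n$ | $(\rho_n,\tau_n)$ |
|---|---|---|---|---|
| 0 | any | $(-1)^n$ | $(-1)^{n+1}k$ | $(-1)^{n+1}(\gamma,1)$ |
| 1 | 0 | $-1-\gamma$ | $k'-k$ | $(\pi,-1)$ |
| 1 | 1 | $\gamma-1$ | $k+k'$ | $(\gamma,1)$ |
| 1 | 2 | $1+\gamma$ | $k+k'$ | $(0,1)$ |
| 2 | 0 | $-1-\gamma'$ | $k-k^-$ | $(\gamma,1)$ |
| 2 | 1 | $1-\gamma'$ | $k+k^-$ | $(\gamma,1)$ |
| 2 | 2 | $1+\gamma'$ | $k+k^-$ | $(0,1)$ |

By (9), every type satisfies $z_{n+1}=c(g_n+\tau_n)$.

Assign one coordinate of $\mathbb R^7$ to type 0. Assign the other six to types 1 and 2, each with its index shifted by $0$, $1$ and $2$. Let $P_n$ have the coordinates $z_n$, and put

$$\sigma_n=P_{n+1}-P_n,\qquad Q_n=\lambda P_n+\mu P_{n-1}.$$

Then $P_{n+3}=-P_n\ne0$.

Every shift of a type occurs, up to sign, as a coordinate. Hence there are signed coordinate functionals $f_n,f_n',\psi_n$, of types $1,2,0$, whose values on $(\sigma_{n-1},\sigma_n)$ are respectively

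$$(\gamma,1),\qquad(1,\gamma'),\qquad(1,-1).$$

For $f_n$ and $f_n'$, time $n$ corresponds to index $1$ of the table. Both vanish on $\sigma_{n-2}$ and $\sigma_{n+1}$.

For each coordinate, $(\rho_n,\tau_n)=u(\gamma,1)+u'(1,-1)$ for unique $u,u'$, and $|u|+|u'|\le1$. Let the corresponding row of a matrix $A_n$ be $c(uf_n+u'\psi_n)$. Then

$$\|A_n\|\le c,\qquad f_nA_n=cf_n,\qquad\psi_nA_n=\pm cf_n. \tag{17}$$

Let $G(P_n)$ have the coordinates $cg_n$, and let $G(Q_n)$ have the coordinates $c(g_n-\mu\rho_n)$. By construction,

$$A_n(P_n-Q_n)=G(P_n)-G(Q_n),\qquad(I-A_n)\sigma_n=G(P_n)-P_n. \tag{18}$$

*Step 2: $G$ is $c$-Lipschitz on the points $P_n,Q_n$.* This will also show that $G$ is well defined when some of them coincide.

Put $\kappa=k^--\mu\gamma\in[0,\lambda]$. For types 1 and 2, the increments of $G/c$ along $P_{-1},Q_0,P_0,Q_1,P_1,Q_2,P_2$ are $w_1,w_2,w_3,w_4,0,0$, and these are followed by their negatives. Here

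$$(w_i)=(\kappa,\mu\pi,\lambda,\mu\gamma)\ \text{ for type 1},\qquad(w_i)=(\lambda,\mu\gamma,\kappa,\mu\gamma)\ \text{ for type 2}.$$

In both cases $w_i\ge0$, $w_1,w_3\le\lambda$, $w_2\le\mu$, $w_4=\mu\gamma$, and

$$w_2+w_3\le k^+,\qquad w_1+w_2+w_3\le W,\qquad w_2+w_3+w_4\le U,\qquad\sum_iw_i\le Z.$$

The next table gives lower bounds for distances, obtained from $f_n$, $f'_n$ and $f'_{n+1}$. It also lists all possible absolute differences of a coordinate of $G/c$ of type 1 or 2.

| pair | distance at least | differences |
|---|---|---|
| $P_{n-1},Q_n$ | $\lambda$ | $w_1,\ w_3,\ 0$ |
| $Q_n,P_n$ | $\mu$ | $w_2,\ w_4,\ 0$ |
| $P_{n-1},P_n$ | $1$ | $w_1+w_2,\ w_3+w_4,\ 0$ |
| $Q_n,Q_{n+1}$ | $k^+$ | $w_2+w_3,\ w_4,\ w_1$ |
| $P_{n-1},Q_{n+1}$ | $W$ | $w_1+w_2+w_3,\ w_3+w_4,\ w_1$ |
| $Q_n,P_{n+1}$ | $U$ | $w_2+w_3+w_4,\ w_4,\ w_1+w_2$ |
| $Q_n,Q_{n+2}$ | $\max\{U,W\}$ | $w_2+w_3+w_4,\ \lvert w_4-w_1\rvert,\ w_1+w_2+w_3$ |

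In each row, the differences do not exceed the distance. Every remaining pair lies on two opposite sides $\pm[P_{n-1},P_n]$ of the hexagon. A coordinate of type 1 takes the constant values $\pm Z/2$ on these sides, so the distance is at least $Z\ge\sum_iw_i$.

For type 0, the increments have absolute values $\lambda$ and $\mu\gamma$, which settles the first two rows. Its values lie in $[-k/2,k/2]$, and all other distances are at least $k$. This proves the Lipschitz bound.

*Step 3: entering the cycle.* The matrix $cI+A_1$ is invertible. Indeed, if $A_1v=-cv$, then (17) gives first $f_1(v)=0$ and then $\psi_1(v)=0$. Hence $A_1v=0$ and $v=0$.

Put $v=(cI+A_1)^{-1}(P_1-G(P_1))$, and identify $\mathbb R^7$ with $\mathbb R^7\times\{0\}$. For $\xi>\|v\|$, take

$$x_{-1}=(P_1+v,\ \xi+\alpha\xi/\eta),\qquad x_0=(P_1+v,\ \xi),\qquad x_1=(P_1,0).$$

With $y_0,y_1$ as in (2), set

$$G(x_0)=G(y_0)=G(P_1)+A_1v,\qquad G(y_1)=G(P_1)+\mu A_1v.$$

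These values satisfy the $c$-Lipschitz condition among themselves, since $\|A_1\|\le c$. The new points move arbitrarily far from the cycle as $\xi$ grows, except that $y_1=P_1$ when $\lambda=1$. So $G$ is $c$-Lipschitz on the enlarged set for large $\xi$. McShane's theorem [9] extends a real Lipschitz function from a subset of a metric space without increasing its constant. Applying it to each coordinate, we obtain a $c$-Lipschitz map $G:\mathbb R^8\to\mathbb R^7$.

Define

$$\tilde G(x)=\big(G(x),-cx^{(8)}\big),\qquad H(x)=\frac{x-\tilde G(x)}{\beta(1+c)}.$$

Since $\tilde G$ is a contraction, $H$ has exactly one zero. Choose the divided differences of $\tilde G$ as follows:

- at $(y_0,x_0)$, take $-cI$;
- at $(y_1,x_1)$, take $A_1\oplus(-c)$, and at $(Q_n,P_n)$, take $A_n\oplus(-c)$;
- at any other pair $x\ne y$, take $h\mapsto h^{(j)}(\tilde G(x)-\tilde G(y))/(x^{(j)}-y^{(j)})$, where $|x^{(j)}-y^{(j)}|=\|x-y\|$;
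- at any remaining pair of equal points, take $0$.

All have norm at most $c$. The resulting divided differences of $H$ therefore differ by at most $\delta_\lambda/\beta\le\omega(0,0)$, which gives (IV).

Moreover, $L_0=I/\beta$, and the choice of $v$ gives $L_0^{-1}H(x_0)=(v,\xi)$. Thus (2) produces $x_1=P_1$, and (18) gives $x_n=P_n$ for all $n\ge1$.

Finally, put $t=\eta/\xi$. Replace $H(x)$ by $tH(x/t)$, with divided differences $[x/t,y/t;H]$, and multiply the starting points by $t$. This preserves (II) and (IV), and gives (I) and (III). □

**Corollary 4.2.** *Fix $\lambda$, $\beta$ and $\omega$. The following statements are equivalent.*

(a) *$\beta\omega(0,0)<\delta_\lambda$.*

(b) *There is $\varepsilon>0$ such that* (2) *converges for every problem on a real space $C(S)$ that satisfies* (I)–(IV) *with $\alpha,\eta\le\varepsilon$ and $\overline{B(x_0,5\eta)}\subseteq\Omega$.*

**Proof.** Since $\omega$ is continuous and $2(1+M_\lambda)<5$, Theorem 3.3 shows that (a) implies (b). Theorem 4.1 gives the converse. □

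**Remark.** The optimality concerns the bound on $\beta\omega(0,0)$ over all divided differences allowed by (IV). It does not exclude a larger bound for a particular choice, such as the componentwise one of [10]. We do not claim that the dependence on $\alpha$ and $\eta$ is optimal. Over all Banach spaces, the best threshold lies in $[\delta'_\lambda,\delta_\lambda]$, and we have determined it only for $\lambda=1$.

## 5. An application

On $\Omega=C[0,1]$, consider

$$H(x)(t)=x(t)-f(t)-\int_0^1\Gamma(t,u)\Big(\frac{x(u)^+}{2}+\frac{x(u)^2}{200}\Big)du.$$

Here $x^+=\max\{x,0\}$, $\|f\|\le1$, and $\Gamma\ge0$ is continuous with $\max_t\int_0^1\Gamma(t,u)\,du=1$. We use the divided differences

$$([x,y;H]h)(t)=h(t)-\int_0^1\Gamma(t,u)\Big(\frac{\chi(u)}2+\frac{x(u)+y(u)}{200}\Big)h(u)\,du,$$

where $\chi=(x^+-y^+)/(x-y)\in[0,1]$, and $\chi=0$ at points where $x=y$. Condition (IV) holds with

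$$\omega(u_1,u_2)=\frac12+\frac{u_1+u_2}{200}.$$

Comparing a pair of small positive constants with a pair of small negative constants shows that every admissible modulus has $\omega(0,0)\ge1/2$. Also $\beta\ge1$, because $L_0-I$ is compact. Hence (3) fails for every $\lambda$ and all starting points.

Now take $x_0=0$ and $x_{-1}=-1/10$. Then $\alpha=1/10$ and $\|L_0-I\|\le1/2000$, so we may take $\beta=\eta=1.001$. The radius in (5) is less than $4.84$, and

$$\beta\omega(R+\mu\alpha,R)<0.55<\delta_{1/2}=1-1/\sqrt5.$$

Since $\delta_\lambda$ decreases with $\lambda$, Theorem 3.3 applies for every $\lambda\in[0,1/2]$. Each of these methods converges to the only solution in $\overline{B(0,R)}$.
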